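# The Limits of Learning to Maximize Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to maximize a submodular function on new ground sets from its maximizers on earlier ones. The function is fixed on a universe of $n$ items, and the ground sets are drawn from a fixed distribution. We show that, in the worst case over functions and distributions, training does not improve the classical approximation ratios by any constant. This holds even if training sees the entire function and stores $2^{o(n)}$ bits. For unconstrained maximization of non-negative functions, the optimal ratio with $o(n/\log n)$ value queries at test time is $1/4$, which a random subset achieves. With $2^{o(n)}$ queries, no learner improves on the ratio $1/2$ of double greedy. For monotone functions under a cardinality constraint, the first query budget allows no constant ratio and the second allows no improvement on $1-1/e$. If one-way functions exist, the $1/4$ barrier holds for polynomial time learners even when the function and a near-optimal policy have polynomial size circuits. In contrast, if items are available independently with a common probability, one example yields the unconstrained ratio $1/2$ in expectation without any query.

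## 1 Introduction

In applications such as product recommendation and summarization, the same kind of subset selection problem is solved many times. The notion of a good subset stays fixed while the available items change. It is therefore natural to learn from solved instances.

Tschiatschek, Sahin and Krause [2018] proposed to do this end to end. They fit a model to maximizers of an unknown submodular function $f$ on training ground sets. On a new ground set, they run a differentiable greedy algorithm on the model. In their maximum cut experiment, the learned model even gives better solutions than running the same algorithm on $f$ itself.

Their guarantees concern the function passed to the algorithm, which leaves two questions about $f$ open. Can training replace access to $f$ at test time? Can training together with access to $f$ improve on the greedy algorithms?

Known lower bounds do not settle these questions. Submodular functions are hard to learn [Balcan and Harvey, 2011], but finding good sets does not require predicting values. Indeed, without constraints a random subset already achieves ratio $1/4$. The query lower bounds of $1/2$ and $1-1/e$ [Feige et al., 2011; Nemhauser and Wolsey, 1978] hide a single good solution, which one training example reveals.

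We answer both questions negatively in the worst case. Our main contributions are:

1. We prove that models of subexponential size cannot improve on the ratio $1/4$ with $o(n/\log n)$ test queries, or on the ratio $1/2$ with subexponentially many. We prove corresponding bounds for monotone functions under a cardinality constraint.
2. We prove an extension theorem that places exponentially many independent instances inside one submodular function, such that each query depends on only a constant number of them.
3. Assuming one-way functions, we show that the $1/4$ barrier persists for efficient learners on functions with short descriptions.
4. We show that one example suffices for the unconstrained ratio $1/2$ when items are available independently with a common probability.

## 2 Notation & Problem Setting

**Notation.** Let $U$ be a universe of $n$ items. We write $S+e$ and $S-e$ for adding and removing an item, and $[x]_+=\max\{x,0\}$. The *gain* of $e\notin S$ is $f(S+e)-f(S)$. A function is *submodular* if gains never increase as $S$ grows, and *monotone* if they are non-negative. For a ground set $V\subseteq U$, let $\mathrm{OPT}(V)$ be the largest value of a feasible subset of $V$. The feasible subsets are either all subsets or those of size at most $k$.

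**Problem setting.** Let $f\colon 2^U\to\mathbb R_{\ge0}$ be submodular and let $\mathcal D$ be a distribution over ground sets. A *$(b,q)$-learner* has two phases:

- *Training* sees $\mathcal D$ and all values of $f$, and outputs a model $\theta\in\{0,1\}^b$.
- *Testing* receives $\theta$ and a fresh $V\sim\mathcal D$. It adaptively queries $f$ on at most $q$ subsets of $U$ and returns a feasible $S\subseteq V$.

The phases may share random bits, and their running time is unrestricted.

Any method that learns from $t$ pairs of a ground set and a maximizer is a $(2nt,0)$-learner, because $\theta$ can store the data and the model can be fitted at test time. This covers all architectures and losses, including models with real parameters. Fixed item features can also be stored in $\theta$. Tschiatschek et al. allow an objective $f(S\mid V)$ that depends on $V$. Our lower bounds hold already for $f(S\mid V)=f(S)$.

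**Our approach: many instances in one function.** We choose exponentially many ground sets $V_1,\dots,V_N$ and plant an independent random solution $X_j$ in each. A small model cannot describe most of the $X_j$. The difficulty is that the ground sets overlap, so the instances must be reconciled in one non-negative submodular function. Queries that mix several ground sets must also not expose the planted solutions.

## 3 Learning Unconstrained Maximization

Without training, a uniformly random subset achieves ratio $1/4$ in expectation [Feige et al., 2011]. Randomized double greedy achieves $1/2$ with $O(n)$ queries [Buchbinder et al., 2015]. Our main theorem shows that training improves neither ratio.

**Theorem 1.** *For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, some distribution $\mathcal D$ has the following property. Consider any $(b,q)$-learner with $b\le2^{cn}$.*

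*(a) If $q\le cn/\log n$, there is a non-negative submodular $f$ for which the output satisfies $f(S)\le(\frac14+\epsilon)\mathrm{OPT}(V)$ with probability at least $1-2^{-cn}$.*

*(b) If $q\le2^{cn}$, the same holds with $\frac12+\epsilon$ in place of $\frac14+\epsilon$.*

In our instances $\mathrm{OPT}(V)$ lies between two positive constants, so the bounds also apply to $\mathbb E f(S)/\mathbb E\,\mathrm{OPT}(V)$. In particular, learning from exact maximizers needs $2^{\Omega(n)}$ examples to improve on $1/4$ by a constant. We describe the construction here and give all proofs in the appendices.

**Extending functions from nearly disjoint sets.** Let $T$ and $H$ be disjoint subsets of $U$, whose items we call *tails* and *heads*. Let $A_1,\dots,A_N\subseteq T$ have size $m$, and let $0<\gamma\le1\le\Lambda$. A family of set functions $\phi_1,\dots,\phi_N$ on $T\cup H$ is *admissible* if, for each $j$:

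- $\phi_j$ is non-negative and submodular, and $\phi_j(\emptyset)\le\gamma$;
- $\phi_j(S)$ depends only on $S\cap(A_j\cup H)$;
- gains of tails lie in $[0,\Lambda/m]$, and gains of heads lie in $[-\Lambda/|H|,0]$.

**Theorem 2.** *For all $0<\gamma\le1\le\Lambda$ and $\zeta>0$ there are $\eta>0$ and an integer $J$ such that the following holds. If $|A_i\cap A_j|\le\eta m$ for all $i\ne j$, then every admissible family has an extension $f$ on $T\cup H$ with these properties:*

1. *$f$ is non-negative and submodular. If $H=\emptyset$, it is monotone and $f(\emptyset)=0$.*
2. *$|f(S)-\phi_j(S)|\le2\gamma$ whenever $S\subseteq A_j\cup H$.*
3. *For each $S$ there is a set $I(S)$ of at most $J$ indices, independent of the family, such that $f(S)$ depends only on the $\phi_i$ with $i\in I(S)$. Over all families with values in a fixed finite set $Y$, the number of possible values of $f(S)$ is at most $1+(n+1)^{J+2}|Y|^J$.*
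4. *For each admissible family $\bar\phi$ and each $S$ there is a set $S^\circ$ with the following property. Suppose that, for all $i\in I(S)$, we have $\phi_i(S^\circ)=\bar\phi_i(S^\circ)$ and $\phi_i\ge\bar\phi_i$ on all supersets of $S$ with at most $\zeta m$ additional tails. Then the extensions of $\phi$ and $\bar\phi$ agree at $S$.*

The constants do not depend on $N$. We can therefore take exponentially many random sets $A_j$ of small constant density.

**Non-monotone functions.** Monotonicity in the tails cannot be dropped. Take $t$ random sets $A_j$ of density $1/t$, with $t$ a large constant. Suppose that $f(S)$ is close to $u(1-u)$ on the subsets of each $A_j$, where $u=|S|/m$. Submodularity gives
$$f(A_1\cup\dots\cup A_t)\le f(\emptyset)+\sum_{j=1}^t\big[f(A_j)-f\big(A_j\cap(A_1\cup\dots\cup A_{j-1})\big)\big].$$
The first term in each bracket is close to zero, while the second averages about $0.2$. Hence $f$ would take a negative value. The usual hard instances, which are cut functions, thus cannot be planted directly.

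**Ordering the items by frequency.** We avoid this obstruction by dividing the universe into levels, where each level is available much more rarely than the preceding ones. We use only directed cuts from a rarer level to a more frequent one. Each such cut is monotone in its rarer side, so Theorem 2 applies.

The resulting graph on the levels is acyclic. An acyclic graph can nevertheless have maximum directed cut close to $1/4$ of its weight [Alon et al., 2007]. A learner that does not know $X_j$ can essentially choose only the fraction of each level that it selects, and so obtains about $1/4$. The planted solution obtains about $1$. For part (b), we use a symmetric version of the cut that conceals $X_j$ from queries and gives it value about $1/2$.

**Functions with short descriptions.** The functions above contain exponentially many random bits. For efficient learners this is unnecessary.

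**Theorem 3.** *Assume that one-way functions exist, and fix $\epsilon>0$. There are $c>0$, an efficiently samplable $\mathcal D$, and an efficiently samplable distribution over pairs of polynomial size circuits with the following properties. The first circuit evaluates a non-negative submodular function $f$. The second maps each $V$ in the support of $\mathcal D$ to a set $X(V)\subseteq V$ with $f(X(V))\ge(1-\epsilon)\mathrm{OPT}(V)$.*

*Consider any polynomial time learner that is trained on examples $(V,X(V))$ and value queries to $f$, and that makes at most $cn/\log n$ queries at test time. Its output satisfies $f(S)\le(\frac14+\epsilon)\mathrm{OPT}(V)$ except with negligible probability.*

**Independent items.** Our hard distribution correlates the availability of different items. Independence changes the answer.

**Theorem 4.** *Let $f$ be non-negative and submodular. Let $V$ contain each item $e$ independently with probability $p_e\in[p_0,p_1]$, and let $X'$ be a maximizer on an independent copy of $V$. Then*
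$$\mathbb E f(V)\ge(1-p_1)\,\mathbb E\,\mathrm{OPT}(V),\qquad \mathbb E f(V\cap X')\ge p_0\,\mathbb E\,\mathrm{OPT}(V).$$

Returning $V$ or $V\cap X'$ with equal probability thus achieves ratio $(1-p_1+p_0)/2$. For a common probability $p$ this is $1/2$, from one example and no queries. If $p$ is known, the ratio is $\max\{p,1-p\}$.

## 4 Learning Cardinality Constrained Maximization

For monotone functions under a cardinality constraint, the greedy algorithm achieves ratio $1-1/e$ [Nemhauser et al., 1978]. Training does not improve this ratio either.

**Theorem 5.** *For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, some distribution $\mathcal D$ and some cardinality bound $k=\Theta_\epsilon(n)$ have the following property. Consider any $(b,q)$-learner with $b\le2^{cn}$.*

*(a) If $q\le cn/\log n$, there is a monotone submodular $f$ with $f(\emptyset)=0$ for which $f(S)\le\epsilon\,\mathrm{OPT}(V)$ with probability at least $1-2^{-cn}$.*

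*(b) If $q\le2^{cn}$, the same holds with $1-1/e+\epsilon$ in place of $\epsilon$.*

Again $\mathrm{OPT}(V)$ lies between two positive constants. The proof uses a single level and no heads.

## 5 Related Work

Differentiable submodular maximization was developed further by Wilder et al. [2019] and Sakaue [2021]. Adibi et al. [2020] use earlier tasks to precompute part of a solution. Inverse optimization gives guarantees for learning from maximizers when the objective is linear in a bounded number of parameters, e.g. [Fatemi et al., 2026]. Our bounds show that submodularity cannot substitute for such an assumption.

The closest work is that of Balcan and Harvey [2011]. They construct matroids whose ranks on many nearly disjoint sets can independently be made high or low. Our use of nearly disjoint sets and truncation comes from their construction. For $q=0$, a bound like Theorem 5(a) can also be derived from their matroids. Theorem 2 prescribes an entire function on each set, allows negative gains, and controls what queries reveal. Balkanski et al. [2017] prove lower bounds for optimization from sampled function values, whereas our training phase sees all values. Feige and Jozeph [2012] study hardness after preprocessing for constraint satisfaction problems.

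The individual instances that we plant are adapted from Nemhauser and Wolsey [1978], Mirrokni et al. [2008] and Feige et al. [2011]. The slowly varying cutoff is due to Vondrák [2013]. Li et al. [2022] prove $\Omega(n/\log n)$ query bounds for untrained algorithms by an information argument. The acyclic graph follows Alon et al. [2007]. Removing advice by considering many instances is a known technique [Impagliazzo, 2011; Chung et al., 2020]. Balcan and Harvey also use pseudorandom functions to obtain computational hardness, and Dobzinski and Vondrák [2012] use list decoding to represent hard submodular functions succinctly.

## 6 Conclusions

We determined the worst-case ratios that models of subexponential size achieve on new ground sets. They are the ratios of untrained algorithms. Guarantees that improve on them must therefore use more than submodularity, for example a restricted function class or independent availability.

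Our bounds are asymptotic, and $c$ decreases very rapidly with $\epsilon$. We leave open the logarithmic gap between Theorem 1(a) and the query count of double greedy, and the optimal ratio for independent items.

## A Proof of the Extension Theorem (Theorem 2)

**Lemma 1.** *Consider sets of size $m$ with pairwise intersections of size at most $\eta m$. Let $K,\tau>0$, and suppose that $J=\lceil2K/\tau\rceil$ satisfies $J\eta\le\tau$. Then a set of at most $Km$ items meets fewer than $J$ of them in $\tau m$ or more items.*

*Proof.* Otherwise it has at least $J\tau m-\binom J2\eta m>J\tau m/2\ge Km$ items. ∎

**Construction.** Set
$$M=3\Lambda,\qquad K=2M/\gamma,\qquad \tau=\gamma/(2\Lambda),\qquad J=\lceil2K/\tau\rceil.$$
Decreasing $\zeta$ only strengthens the theorem, so assume $\zeta\le\tau$. Set $\eta=\zeta/J^2$. Define the modular functions
$$s(S)=\frac{|S\cap T|}m,\qquad u_j(S)=\frac{|S\cap A_j|}m,\qquad a(S)=\frac{\Lambda|S\cap H|}{|H|},$$
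with $a=0$ if $H=\emptyset$. Call $S$ *small* if $s(S)\le K$.

The function $d_j=\Lambda u_j-\phi_j$ is non-decreasing and supermodular, and $-\gamma\le d_j\le\Lambda u_j$. Composing it with a convex non-decreasing function preserves supermodularity. Hence
$$h=(\Lambda+\gamma)s+a-\sum_{j=1}^N[d_j-\gamma]_+$$
is submodular. With $\min\emptyset=\infty$, define
$$g(S)=\min\Big\{M,\ \min_{S'\supseteq S,\ S'\text{ small}}h(S')\Big\},\qquad f=g-a. \tag{1}$$

Call $j$ *active* at $S$ if $d_j(S)>\gamma$. An active index has $u_j(S)>2\tau$. By Lemma 1, fewer than $J$ indices are active at a small set. For any set $I$ of at most $J$ indices, the bound on the intersections gives
$$\sum_{i\in I}u_i\le s+\zeta. \tag{2}$$
If some index is active at a small set, the sum in $h$ is therefore at most $\Lambda(s+\zeta)-\gamma\le\Lambda s$. If none is active, the sum is zero. Thus
$$h(S)\ge\gamma s(S)+a(S)\qquad\text{for all small }S. \tag{3}$$

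**Property 1.** The function $g$ is monotone by definition. By (3) and $M\ge\Lambda$ we have $g\ge a$, so $f\ge0$. Since $h(\emptyset)=0$, also $f(\emptyset)=0$. It remains to show that $g(S_1)+g(S_2)\ge g(S_1\cup S_2)+g(S_1\cap S_2)$.

- **Case 1. One of the two values equals $M$.** Then $g(S_1\cup S_2)=M$, and the inequality follows from monotonicity.
- **Case 2. Both values are below $M$.** Let $S_1',S_2'$ attain them in (1). By (3), each has $s(S_i')<K/2$. Their union and intersection are thus small, and the inequality follows from submodularity of $h$.

**Property 2.** Let $S\subseteq A_j\cup H$, so that $s(S)=u_j(S)\le1$. Choosing $S'=S$ in (1) gives
$$f(S)\le(\Lambda+\gamma)s(S)-(d_j(S)-\gamma)\le\phi_j(S)+2\gamma.$$
For the lower bound, take a small $S'\supseteq S$. Bound the $j$th term of the sum in $h$ by $d_j+\gamma$, and each other active term by $\Lambda u_i$. By (2),
$$h(S')\ge\phi_j(S')+a(S')-\gamma-\Lambda\zeta\ge\phi_j(S)+a(S)-2\gamma,$$
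because $\phi_j+a$ is monotone. Finally, $\phi_j(S)+a(S)\le\gamma+2\Lambda\le M$.

**Property 3.** Let $S'$ attain the inner minimum in (1), and let $e\in S'\setminus S$ be a tail. Suppose $e$ lies in at most one $A_i$ with $i$ active at $S'$. Then removing $e$ decreases $h$ by at least $(\Lambda+\gamma)/m-\Lambda/m>0$, a contradiction. Every added tail therefore lies in two active sets, and there are at most $J^2\eta m=\zeta m$ added tails.

We may thus restrict (1) to
$$\mathcal N(S)=\{S'\supseteq S:\ s(S')\le\min\{K,\,s(S)+\zeta\}\}.$$
Let $I(S)=\{i:u_i(S)\ge\tau\}$ if $S$ is small, and $I(S)=\emptyset$ otherwise. Lemma 1 gives $|I(S)|<J$. For $S'\in\mathcal N(S)$ and $i\notin I(S)$ we have $u_i(S')<2\tau$, so $i$ is inactive. Consequently, on $\mathcal N(S)$,
$$h=(\Lambda+\gamma)s+a-\sum_{i\in I(S)}[\Lambda u_i-\phi_i-\gamma]_+. \tag{4}$$
This proves the claim about dependence. The count of values follows because each of $s$, $a$ and $u_i$ takes at most $n+1$ values.

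**Property 4.** If $\mathcal N(S)$ is empty, then $g(S)=M$ for every family. Otherwise let $S^\circ$ minimize (4) over $\mathcal N(S)$ for the family $\bar\phi$. Replacing $\bar\phi$ by $\phi$ does not decrease (4) anywhere on $\mathcal N(S)$, and leaves it unchanged at $S^\circ$. The minimum is therefore unchanged. ∎

## B Removing the Training Phase

Let $\mathcal D$ be uniform over $V_1,\dots,V_N$, and let $f$ be determined by independent random sets $X_1,\dots,X_N$. Suppose that whether an output *wins on $j$* is determined by that output and $X_j$.

**Lemma 2.** *Assume the following.*

1. *Each value $f(S)$ depends on at most $J^*$ of the $X_i$, whose indices are determined by $S$.*
2. *For every $j$, and conditioned on any values of any collection of the $X_i$ with $i\ne j$, every deterministic $q$-query algorithm wins on $j$ with probability at most $\rho$.*

*Then a $(b,q)$-learner with $b\ge1$ wins on its test index with probability at most*
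$$2\Big(\rho+\frac{b(qJ^*+1)}N\Big).$$
*This holds even if training sees all the $X_i$.*

*Proof.* Fix the random bits of the learner, and denote the expression in parentheses by $\rho'$. For a fixed model $\theta$, let $W_\theta$ be the fraction of indices on which testing wins. Then $\mathbb E\,W_\theta^b$ is the probability of winning on all of $b$ independent uniform indices.

Perform these tests in sequence. During each test, reveal the planted set of its index and those on which its queries depend. At most $b(qJ^*+1)$ sets are ever revealed. Given the history, the others remain independent with their original distributions. The next index is thus already revealed with probability at most $b(qJ^*+1)/N$. If it is not, the test wins with probability at most $\rho$. Hence $\mathbb E\,W_\theta^b\le(\rho')^b$, and Jensen's inequality gives
$$\big(\mathbb E\max_\theta W_\theta\big)^b\le\sum_\theta\mathbb E\,W_\theta^b\le(2\rho')^b.\qquad∎$$

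Below we use Hoeffding's inequality for sampling without replacement [Hoeffding, 1963]. For a uniform sample of size $t$, the fraction of the sample lying in a fixed set exceeds its mean by $\lambda$ with probability at most $e^{-2\lambda^2t}$. The same bound holds for the lower tail.

## C Proof of the Unconstrained Lower Bounds (Theorem 1)

Fix a large integer $R\ge100$, and put $\kappa=1/R$ and $\gamma=9\kappa$. All asymptotic notation may depend on $R$.

**The acyclic graph.** There are $L=R^2+R-1$ levels. Choose $i\in\{0,\dots,R^2-1\}$ and a pair $1\le v<v'\le R$ uniformly, and form the arc $(\ell,\ell')=(i+v',i+v)$. We claim that
$$\mathbb E\,z_\ell(1-z_{\ell'})\le\tfrac14+\kappa\qquad\text{for all }z\in[0,1]^L. \tag{5}$$
By multilinearity we may assume that $z$ is binary. Then
$$2z_\ell(1-z_{\ell'})=\mathbf 1[z_\ell\ne z_{\ell'}]+z_\ell-z_{\ell'}.$$
For fixed $i$, the indicator has mean at most $(R^2/4)/\binom R2\le\frac12+\kappa$. For fixed $v,v'$, the sum of $z_\ell-z_{\ell'}$ over $i$ telescopes to at most $R$, so its mean is at most $\kappa$. This proves (5).

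**The functions on one arc.** Let $A$ and $A'$ be disjoint sets of $m$ tails and $m$ heads, and let $X$ contain half of each. For a set $S$, define
$$x=\frac{|S\cap A|}m,\qquad \alpha=\frac{|S\cap A\cap X|-|(S\cap A)\setminus X|}m.$$
Define $y$ and $\beta$ in the same way from $A'$. These variables lie in the convex region
$$|\alpha|\le\min\{x,1-x\},\qquad|\beta|\le\min\{y,1-y\}. \tag{6}$$
At $S=X$, all four equal $1/2$.

*Part (a).* We use
$$\phi=(x+\alpha)(1-y+\beta).$$
Both factors lie in $[0,1]$. The first is modular and non-decreasing in the tails, and the second is modular and non-increasing in the heads. Hence $\phi$ is submodular, with tail gains in $[0,2/m]$ and head gains in $[-2/m,0]$. Moreover $\phi(\emptyset)=0$ and $\phi(X)=1$.

*Part (b).* Fix a $C^2$ function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let $\psi(r)=\chi(\ln(2r)/\Theta)$ and $\psi(0)=0$. Choose $\Theta$ so large that $r|\psi'(r)|\le\kappa$ and $r^2|\psi''(r)|\le\kappa$ for all $r$. Then $\psi(r)=1$ for $r\ge1/2$, and $\psi(r)=0$ for $r\le\delta:=e^{-\Theta}/2$. With $r=\sqrt{\alpha^2+\beta^2}$, define
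$$G=9+24x-4y-5(x+y)^2,\qquad P=\psi(r)\,(\alpha\beta+\kappa r^2),$$
$$\bar\phi=x(1-y)+\kappa G,\qquad \phi=\bar\phi+P.$$
On the unit square we have $\partial_xG\in[4,24]$, $\partial_yG\in[-24,-4]$ and $G\in[0,28]$. All second derivatives of $G$ equal $-10$.

The quadratic factor of $P$ has absolute value at most $r^2$ and gradient norm at most $2r$. The gradient and Hessian of $\psi(r)$ have norms at most $\kappa/r$ and $\kappa/r^2$. By the product rule, $\nabla P$ is entrywise within $4\kappa$ of $\psi\cdot(\beta,\alpha)$, and $\nabla^2P$ is entrywise within $10\kappa$ of $\psi\cdot\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Adding a tail is a step of $1/m$ along $\partial_x\pm\partial_\alpha$. Adding a head is such a step along $\partial_y\pm\partial_\beta$. On the region (6) we obtain:

- The derivative of $\phi$ in a tail direction is within $4\kappa$ of $1-y\pm\psi\beta+\kappa\partial_xG$, so it lies in $[0,2]$.
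- The derivative in a head direction is within $4\kappa$ of $-x\pm\psi\alpha+\kappa\partial_yG$, so it lies in $[-2,0]$.
- The second derivative in two tail directions, or two head directions, is at most $-10\kappa+10\kappa=0$.
- The second derivative in one direction of each kind is at most $-1+\psi-10\kappa+10\kappa\le0$.

Thus $\phi$ is submodular and has the same gain bounds as in part (a). It is non-negative because $|\alpha\beta|\le x(1-y)$. The same statements hold for $\bar\phi$, which does not depend on $X$. We have $\phi(\emptyset)=\bar\phi(\emptyset)=\gamma$ and $\phi(X)\ge1/2$. Finally,
$$\phi=\bar\phi\ \text{ if }r\le\delta,\qquad\phi\ge\bar\phi\ \text{ if }|\alpha|\le\kappa\delta. \tag{7}$$
For the second statement, note that $r>\delta$ implies $|\alpha\beta|\le\kappa\delta r\le\kappa r^2$. We need this statement because the minimization in (1) may add many heads. Fix a positive rational $\zeta\le\kappa\delta/2$.

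**The ground sets.** Choose densities $\pi_1=\frac12\ge\pi_2\ge\dots\ge\pi_L$ successively, each a power of $1/2$. We require $2\pi_\ell\le\eta$, where $\eta$ is given by Theorem 2 for $\gamma$, $\zeta$ and $\Lambda_\ell=2/\pi_{\ell-1}$.

Let $m=\Theta(n)$ be the largest even integer for which disjoint levels $U_\ell$ of sizes $m/\pi_\ell$ fit in $U$. The remaining items are ignored. Two random $m$-subsets of $U_\ell$ share more than $2\pi_\ell m$ items with probability at most $e^{-2\pi_\ell^2m}$. By a union bound, there is $N=2^{\Omega(n)}$ such that each level contains $m$-subsets $A_1^\ell,\dots,A_N^\ell$ with pairwise intersections of size at most $2\pi_\ell m$. Fix these sets, and let $\mathcal D$ be uniform over the sets $V_j=\bigcup_\ell A_j^\ell$.

**The objective.** Independently for every $j$, let $X_j$ consist of a uniformly random half of each $A_j^\ell$. For an arc $(\ell,\ell')$, let $\phi_j$ be the function above with $A=A_j^\ell$, $A'=A_j^{\ell'}$ and $X=X_j$. This family is admissible for $T=U_\ell$, $H=U_{\ell'}$ and $\Lambda_\ell$, because $2/m\le\Lambda_\ell/|U_{\ell'}|$. Let $f$ be the average of the resulting extensions over the random arc. It is non-negative and submodular. By Property 3, it satisfies the first assumption of Lemma 2 with $J^*=O(1)$.

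Call $S$ *balanced for $j$* if, on every level,
$$\big||S\cap A_j^\ell\cap X_j|-|(S\cap A_j^\ell)\setminus X_j|\big|\le\zeta m.$$
A fixed set is unbalanced for $j$ with probability at most $2Le^{-\zeta^2m}=2^{-\Omega(n)}$.

If $S\subseteq V_j$ is balanced for $j$, then $\phi_j(S)\le x(1-y)+28\kappa$ on every arc, in both parts. Property 2 and (5), with $z_\ell=|S\cap A_j^\ell|/m$, give
$$f(S)\le\tfrac14+47\kappa.$$
In contrast, $f(X_j)\ge1-18\kappa$ in part (a), and $f(X_j)\ge\frac12-18\kappa$ in part (b). For large $R$, every balanced output therefore satisfies the claimed bound. We say that an output wins on $j$ if it is unbalanced for $j$.

**Untrained algorithms.** Fix the sets $X_i$ with $i\in Z$, where $j\notin Z$, and fix a deterministic $q$-query algorithm.

*Part (a).* All the functions $\phi_i$ take values in a fixed set of size at most $(m+1)^2$. By Property 3, each query has $n^{O(1)}$ possible answers. The algorithm thus has $n^{O(q)}$ possible outputs. A union bound gives $\rho=n^{O(q)}2^{-\Omega(n)}$.

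*Part (b).* On every arc, replace $\phi_i$ by $\bar\phi_i$ for all $i\notin Z$, and call the resulting objective $\bar f$. It does not depend on the remaining random sets, so the queries and the output of the algorithm on $\bar f$ are fixed.

Consider one such query $S$ and one arc, with the sets $I(S)$ and $S^\circ$ that Theorem 2 gives for the modified family. Suppose that $S$ and $S^\circ$ are balanced for every $i\in I(S)\setminus Z$. For these $i$, the set $S^\circ$ has $r\le\sqrt2\zeta\le\delta$. Every superset of $S$ with at most $\zeta m$ additional tails has $|\alpha|\le2\zeta\le\kappa\delta$. By (7) and Property 4, the two extensions agree at $S$.

There are $O(q)$ such balance conditions in total. If they all hold, the runs on $f$ and $\bar f$ coincide. One more condition ensures that the output is balanced for $j$. Hence $\rho=O(q+1)\,2^{-\Omega(n)}$.

In both parts, Lemma 2 bounds the winning probability by $2^{-cn}$ when $c$ is small enough and $n$ is large. By averaging, the bound holds for some fixed choice of $X_1,\dots,X_N$. ∎

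## D Proof of Hardness for Succinct Functions (Theorem 3)

We make the construction for Theorem 1(a) efficient.

**Explicit ground sets.** Let $\mathbb F$ be a field of size $Q=\Theta(\sqrt n)$, a power of two, such that the levels fit in $U$ with $m=Q^2$. Write $\pi_\ell=2^{-t_\ell}$, and let $[v]_\ell$ be the first $t_\ell$ coordinates of $v\in\mathbb F$ in a basis over $\mathbb F_2$. Put $U_\ell=\mathbb F^2\times\{0,1\}^{t_\ell}$. Index the ground sets by the polynomials $j$ of degree at most $\sqrt Q$, and let
$$A_j^\ell=\{(z,w,[w\,j(z)]_\ell):z,w\in\mathbb F\}.$$
The sets $C_v=\{(w,[wv]_\ell):w\in\mathbb F\}$ have pairwise intersections of size $\pi_\ell Q$. Distinct polynomials agree on at most $\sqrt Q$ points. Hence $|A_i^\ell\cap A_j^\ell|\le2\pi_\ell m$ for $i\ne j$ and large $Q$. The number of indices is $N\ge2^{\sqrt Q}$.

**Finding $I(S)$.** Fix an arc with tail level $\ell$ and a small set $S$. Let $S_z$ be the slice of $S\cap U_\ell$ with first coordinate $z$. Discard the slices with more than $4KQ/\tau$ items; there are at most $\tau Q/4$ of them. For each remaining $z$, list all $v$ with $|S_z\cap C_v|\ge\tau Q/2$.

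The constants $K$ and $\tau$ are fixed before $\pi_\ell$. We may thus choose $\pi_\ell$ so small that Lemma 1 bounds the length of every list by a constant.

If $j\in I(S)$, then $|S_z\cap C_{j(z)}|\ge\tau Q/2$ for at least $\tau Q/2$ values of $z$. So $j$ passes through at least $\tau Q/4$ of the $O(Q)$ listed points $(z,v)$. Given $n'$ points, the algorithm of Sudan [1997] finds in polynomial time all polynomials of degree at most $d$ that pass through at least $C\sqrt{dn'}$ of them, for an absolute constant $C$. Here this threshold is $O(Q^{3/4})$, so we can compute $I(S)$. In particular, we can recover $j$ from $V_j$.

**Evaluating $f$.** If $s(S)\ge K/2$, then $g(S)=M$ by (3). Otherwise, Appendix A shows that every minimizer in (1) satisfies
$$S\subseteq S'\subseteq S\cup H\cup\bigcup_{i\ne i'\in I(S)}(A_i\cap A_{i'}).$$
All these sets belong to $\mathcal N(S)$, where $h$ is given by (4). Minimizing over them is a submodular minimization problem with rational values of $O(\log n)$ bits. It is solvable in polynomial time [Grötschel et al., 1981]. Thus $f$ can be evaluated efficiently given access to the map $j\mapsto X_j$.

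**Pseudorandom solutions.** One-way functions imply pseudorandom functions [Goldreich et al., 1986; Håstad et al., 1999]. Use one to supply the bits from which $X_j$ is sampled, with a sampler whose statistical error is exponentially small. Fixing the key gives the two circuits, with $X(V_j)=X_j$. Since $f(X_j)\ge1-18\kappa$ and $\mathrm{OPT}(V_j)\le1+18\kappa$, this set is $(1-\epsilon)$-optimal for large $R$.

With access to $j\mapsto X_j$, we can efficiently simulate training and testing, and check whether the output is balanced. For truly random $X_j$, the state of the learner after training has polynomially many bits. Lemma 2 then shows that the output is unbalanced with negligible probability. The same must hold for pseudorandom $X_j$, since the simulation would otherwise be a distinguisher. ∎

## E Proof of the Guarantee for Independent Items (Theorem 4)

The first inequality is immediate if $p_1\in\{0,1\}$, so assume $0<p_1<1$. Fix a maximizer $X(V)$ for every $V$, and define
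$$D=\{e\in U:e\notin X(V+e)\},\qquad\Delta_e=\mathbf 1[e\in D]\,\big(f(V+e)-f(V-e)\big).$$
Then $X(V)=V\setminus D$. The variable $\Delta_e$ depends only on $V-e$, so it is independent of the event $e\in V$. Submodularity gives $f(V\setminus D)\le f(V)-\sum_{e\in V}\Delta_e$, and therefore
$$\mathbb E\,\mathrm{OPT}(V)\le\mathbb E f(V)-\sum_ep_e\,\mathbb E\Delta_e. \tag{8}$$

Form $D'$ by keeping each $e\in D$ independently with probability $\frac{p_e(1-p_1)}{p_1(1-p_e)}\le1$. Non-negativity and submodularity give $0\le f(V\cup D')\le f(V)+\sum_{e\in D'\setminus V}\Delta_e$. Taking expectations,
$$0\le\mathbb E f(V)+\frac{1-p_1}{p_1}\sum_ep_e\,\mathbb E\Delta_e. \tag{9}$$
Adding $1-p_1$ times (8) to $p_1$ times (9) proves the first inequality.

For the second, we use a lemma of Buchbinder et al. [2014]. If $g$ is non-negative and submodular, and a random set $B$ contains each item with probability at most $p$, then $\mathbb E g(B)\ge(1-p)g(\emptyset)$. For fixed $X'$, apply it with $g(B)=f(X'\setminus B)$, $B=X'\setminus V$ and $p=1-p_0$. Then average over $X'$. ∎

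## F Proof of the Cardinality Constrained Lower Bounds (Theorem 5)

Fix a small $\delta<1/10$. Put $\gamma=\zeta=\delta$ and $\Lambda=\lceil2\ln(1/\delta)/\delta\rceil$, and take $\eta$ from Theorem 2. As in Appendix C, choose $N=2^{\Omega(n)}$ sets $V_j=A_j$ of size $m=\Theta(n)$ with pairwise intersections of size at most $\eta m$. We take $m$ divisible by $\Lambda$ and set $k=m/\Lambda$.

Let the $X_j$ be independent uniform $k$-subsets of the $A_j$. Write $x=|S\cap X_j|/k$ and $y=|(S\cap A_j)\setminus X_j|/k$.

Call $S$ *typical for $j$* if $x\le\delta$ or $x+y\ge\ln(1/\delta)$. The sum $x+y$ does not depend on $X_j$. If it is below $\ln(1/\delta)$, then $\mathbb E x=(x+y)/\Lambda\le\delta/2$. A fixed set is therefore atypical with probability at most $e^{-\delta^2k/2}$. A feasible set has $x+y\le1$, so it is typical only if $x\le\delta$. We say that an output wins on $j$ if it is atypical for $j$.

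*Part (a).* Let $\phi_j=x$, and let $f$ be the extension with $T=U$ and $H=\emptyset$. A typical output has value at most $3\delta$, while $f(X_j)\ge1-2\delta$. Counting outputs by Property 3 gives $\rho=n^{O(q)}2^{-\Omega(n)}$, as in Appendix C.

*Part (b).* Let $\omega(x)=e^{-x}$ for $x\le\delta$, and $\omega(x)=e^{-\delta}(1+\delta-x)$ for $\delta\le x\le1$. Define
$$\phi_j=\min\{1-\delta,\ 1-\omega(x)e^{-y}\},\qquad\bar\phi_j=\min\{1-\delta,\ 1-e^{-x-y}\}.$$
Both partial derivatives of $1-\omega(x)e^{-y}$ lie in $[0,1]$ and are non-increasing in both variables. Truncation preserves monotonicity and submodularity. Hence the $\phi_j$ are admissible, and so are the $\bar\phi_j$. Let $f$ be the extension of the $\phi_j$.

The function $\bar\phi_j$ does not depend on $X_j$. We have $\phi_j\ge\bar\phi_j$ everywhere, with equality on the sets that are typical for $j$. A typical output thus has value at most $1-1/e+2\delta$, while $f(X_j)\ge1-3\delta$.

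Fix the sets $X_i$ with $i\in Z$, where $j\notin Z$. Run a deterministic algorithm on the extension $\bar f$ that uses $\bar\phi_i$ for all $i\notin Z$. By Property 4, a query $S$ has the same answer under $f$ whenever $S^\circ$ is typical for all $i\in I(S)\setminus Z$. A union bound over the queries and the output gives $\rho=(qJ+1)e^{-\delta^2k/2}$.

In both parts, choose $\delta$ and then $c$ small enough. Lemma 2 and averaging over $X_1,\dots,X_N$ complete the proof. ∎
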